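\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\df}{=_{\rm def}}
\newcommand{\Jf}{J_{\delta,f}}
\newcommand{\JD}{J^\Delta_{\delta,f}}

\begin{document}

\title{Exact conditions for the triangle inequality\\ for generalized Jaccard distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monotone functions $f$ for which Kosub's two generalized Jaccard distances satisfy the triangle
inequality are characterized. On any lattice, for positive monotone $f$, the distance
$1-f(A\wedge B)/f(A\vee B)$ is a pseudometric if and only if $f$ and $1/f$ are supermodular.
For the symmetric-difference version, submodularity can be weakened to subadditivity with marginal
gains that at most double, and the factor $2$ is optimal.
\end{abstract}

\noindent
The Jaccard distance \cite{jaccard} of two finite sets can be written in two ways,
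\[
J_\delta(A,B)\df 1-\frac{|A\cap B|}{|A\cup B|}=\frac{|A\triangle B|}{|A\cup B|},
\]
and it has long been known to be a metric \cite{marczewski,levandowsky,gilbert}.
The two expressions no longer agree when cardinality is replaced by an arbitrary nonnegative,
monotone function $f$. Kosub \cite{kosub} studied both resulting distances,
\[
\Jf(A,B)\df 1-\frac{f(A\wedge B)}{f(A\vee B)},\qquad
\JD(A,B)\df\frac{f(A\triangle B)-f(\emptyset)}{f(A\cup B)},
\]
each taken to be $0$ when its denominator vanishes. The first is defined on every lattice, the
second on sets. He proved the triangle inequality for $\Jf$ when $f$ is modular and the lattice is
distributive, and for $\JD$ when $f$ is submodular.
The strongest later results known to us are those of B\u{a}dic\u{a} and B\u{a}dic\u{a}
\cite{badica}. For strictly positive $f$, they prove the triangle inequality for $\Jf$ when $f$ is
modular on an arbitrary lattice, and when $f$ is supermodular and log-submodular on a relatively
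complemented distributive lattice. They also show that supermodularity of $f$ and $1/f$ is necessary,
which leaves a gap even for set functions. For $\JD$, they keep submodularity and pass to sectionally
complemented distributive lattices.

In this note we give necessary and sufficient conditions for both distances.
For $\Jf$, the necessary condition of \cite{badica} turns out to be sufficient on every lattice, with
one further condition if $f$ has zeros (Theorem~\ref{thm:char}). This follows from a reduction to
meets and joins (Theorem~\ref{thm:meetjoin}), which also determines the best constant in the relaxed
triangle inequality for every $f$. For $\JD$, we give an exact criterion (Theorem~\ref{thm:char2})
and find the largest factor by which diminishing returns may be relaxed (Theorem~\ref{thm:two}).
Finally, we determine for each distance how many triangles have to be checked
(Theorem~\ref{thm:tests}).

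Let $L$ be a lattice, not necessarily finite, bounded or distributive. A function
$f:L\to\mathbb{R}$ is {\em monotone} if $A\le B$ implies $f(A)\le f(B)$. It is {\em supermodular} if
$f(A)+f(B)\le f(A\wedge B)+f(A\vee B)$ for all $A,B\in L$, {\em submodular} if $-f$ is supermodular,
and {\em modular} if it is both. A nonnegative $f$ is {\em log-submodular} if
$f(A\wedge B)f(A\vee B)\le f(A)f(B)$ for all $A,B\in L$.
For $\rho\ge1$, a distance $d$ satisfies the {\em $\rho$-triangle inequality} (cf.~\cite{fagin}) at
the triple $(A,B,C)$ if
\[
d(A,B)\le\rho\,\bigl(d(A,C)+d(C,B)\bigr).
\]
If no triple is named, all triples are meant. Both distances above are nonnegative, symmetric and
zero on the diagonal, so they are pseudometrics exactly when this holds with $\rho=1$.

We begin with $\Jf$. For $s,t\in[0,1]$, let $s\oplus t\df s+t-st=1-(1-s)(1-t)$. This operation is
nondecreasing in both arguments, and $\max\{s,t\}\le s\oplus t\le1$. For $\rho=1$, the following
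lemma is the known fact that the product t-norm dominates the {\L}ukasiewicz t-norm
(cf.~\cite{klement}).

\begin{lemma}\label{lem:oplus}
Let $\rho\ge1$, and let $s,s_1,s_2,t,t_1,t_2\in[0,1]$ satisfy $s\le\rho(s_1+s_2)$ and
$t\le\rho(t_1+t_2)$. Then
\[ s\oplus t\le\rho\,\bigl((s_1\oplus t_1)+(s_2\oplus t_2)\bigr).\]
\end{lemma}

\begin{proof}
Put $s'\df\rho(s_1+s_2)$ and $t'\df\rho(t_1+t_2)$. The right-hand side is at least $\max\{s',t'\}$,
so we may assume $s',t'<1$. Since $\rho^2\ge\rho$, we have $s't'\ge\rho(s_1t_1+s_2t_2)$. Hence
\[
s\oplus t\le s'\oplus t'\le s'+t'-\rho(s_1t_1+s_2t_2)
=\rho\,\bigl((s_1\oplus t_1)+(s_2\oplus t_2)\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:meetjoin}
Let $f$ be a nonnegative, monotone function on a lattice $L$, and let $\rho\ge1$. Then $\Jf$
satisfies the $\rho$-triangle inequality if and only if it does so at all triples $(A,B,A\vee B)$ and
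$(A,B,A\wedge B)$.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Write $d\df\Jf$. By definition, $d(A,B)=d(A\wedge B,A\vee B)$. Moreover,
\begin{equation}\label{eq:chain}
d(R,T)=d(R,S)\oplus d(S,T)\qquad\text{whenever } R\le S\le T.
\end{equation}
For $f(S)>0$, this is the identity $\frac{f(R)}{f(T)}=\frac{f(R)}{f(S)}\cdot\frac{f(S)}{f(T)}$.
For $f(S)=0$, we have $f(R)=0$, so $d(R,S)=0$ and $d(R,T)=d(S,T)$.

Given $A,B,C\in L$, put
\begin{align*}
A_0&\df A\wedge C, & B_0&\df B\wedge C, & M&\df A_0\wedge B_0, & E&\df A_0\vee B_0,\\
A_1&\df A\vee C,   & B_1&\df B\vee C,   & F&\df A_1\wedge B_1, & N&\df A_1\vee B_1.
\end{align*}
In every lattice,
\[ M\le A_0,B_0\le E\le C\le F\le A_1,B_1\le N.\]
The hypothesis, at the triples $(A_0,B_0,E)$ and $(A_1,B_1,F)$, gives
\begin{align*}
d(M,E)=d(A_0,B_0)&\le\rho\,\bigl(d(A_0,E)+d(B_0,E)\bigr),\\
d(F,N)=d(A_1,B_1)&\le\rho\,\bigl(d(F,A_1)+d(F,B_1)\bigr).
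\end{align*}
Apply Lemma~\ref{lem:oplus} to the first line with $t=t_1=t_2=d(E,C)$, and to the second line with
$t=t_1=t_2=d(C,F)$. By (\ref{eq:chain}), this yields
\begin{align}
d(M,C)&\le\rho\,\bigl(d(A_0,C)+d(B_0,C)\bigr),\label{eq:below}\\
d(C,N)&\le\rho\,\bigl(d(C,A_1)+d(C,B_1)\bigr).\label{eq:above}
\end{align}
As in \cite{gilbert,badica}, we now bound $d(A,B)$ by $d(M,N)$. This is valid by (\ref{eq:chain}),
because $M\le A\wedge B\le A\vee B\le N$. Thus
\begin{align*}
d(A,B)&\le d(M,C)\oplus d(C,N) &&\text{(by (\ref{eq:chain}))}\\
&\le\rho\,\bigl(d(A_0,C)\oplus d(C,A_1)\bigr)\\
&\qquad+\rho\,\bigl(d(B_0,C)\oplus d(C,B_1)\bigr)
  &&\text{(by (\ref{eq:below}), (\ref{eq:above}), Lemma~\ref{lem:oplus})}\\
&=\rho\,\bigl(d(A_0,A_1)+d(B_0,B_1)\bigr) &&\text{(by (\ref{eq:chain}))}\\
&=\rho\,\bigl(d(A,C)+d(C,B)\bigr),
\end{align*}
as required.
\end{proof}

\begin{theorem}\label{thm:char}
Let $f$ be a nonnegative, monotone function on a lattice $L$. Then $\Jf$ satisfies the triangle
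inequality if and only if, for all $A,B\in L$,
\begin{align}
f(A)+f(B)&\le f(A\wedge B)+f(A\vee B),\label{eq:S}\\
\frac1{f(A)}+\frac1{f(B)}&\le\frac1{f(A\wedge B)}+\frac1{f(A\vee B)}
   &&\text{if } f(A\wedge B)>0,\label{eq:R}\\
f(A\vee B)&=0 &&\text{if } f(A)=f(B)=0.\label{eq:Z}
\end{align}
In particular, for strictly positive $f$, the distance $\Jf$ is a pseudometric if and only if $f$ and
$1/f$ are supermodular.
\end{theorem}

\begin{proof}
We write out the two conditions of Theorem~\ref{thm:meetjoin} for $\rho=1$.

Consider $(A,B,A\vee B)$. If $f(A\vee B)=0$, then the triangle inequality and (\ref{eq:S}) both read
$0\le0$. Otherwise, multiplying the triangle inequality by $f(A\vee B)$ turns it into (\ref{eq:S}).

Consider $(A,B,A\wedge B)$. If $f(A\wedge B)>0$, then (\ref{eq:Z}) is vacuous, and dividing the
triangle inequality by $f(A\wedge B)$ turns it into (\ref{eq:R}). If $f(A\wedge B)=0$, then the three
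distances are the indicators of $f(A\vee B)>0$, $f(A)>0$ and $f(B)>0$. The triangle inequality is
then equivalent to (\ref{eq:Z}).
\end{proof}

\noindent
{\em Remarks}:
\begin{enumerate}
\item For strictly positive $f$, necessity in Theorem~\ref{thm:char} is \cite[Theorem~4]{badica},
  obtained from the same two triples. Sufficiency contains the earlier results, as follows.
  Log-submodularity implies (\ref{eq:R}) (cf.~\cite[Section~6]{badica}): with $m=f(A\wedge B)$,
  $x=m/f(A)$ and $y=m/f(B)$, it gives $m/f(A\vee B)\ge xy\ge x+y-1$. A submodular $f$ satisfies
  (\ref{eq:Z}), and it is log-submodular because $m\,(f(A)+f(B)-m)\le f(A)f(B)$
  (cf.~\cite[Corollary~2]{kosub}). So we recover \cite[Theorem~3]{kosub} and
  \cite[Theorem~1]{badica}, and we obtain \cite[Theorem~2]{badica} with no assumption on the lattice.

\item Log-submodularity is not necessary, even on power sets. Let $f(A)=\varphi(|A|)$ on the subsets
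  of an $n$-element set, with $\varphi$ positive and nondecreasing. The exact condition is that
  $\varphi$ and $1/\varphi$ are convex. It holds for the smoothed odds $\varphi(k)=(k+1)/(n-k+1)$,
  although $\varphi(n-2)\varphi(n)>\varphi(n-1)^2$ for $n\ge3$.
  For a positive, monotone $C^2$ function on an open box in $\mathbb{R}^n$, the derivative test for
  supermodularity \cite{topkis} turns the exact condition into
  \[ 0\le f\cdot\partial_i\partial_jf\le2\,\partial_if\cdot\partial_jf\qquad\text{for all } i\ne j.\]
  Modularity means equality on the left. Log-submodularity is the right inequality with $1$ in place
  of $2$.

\item For strictly positive $f$ and $h=1/f$, Theorem~\ref{thm:meetjoin} says that the least admissible
  $\rho\ge1$ is the supremum, over all $A,B\in L$, of
  \[
  \max\left\{1,\ \frac{f(A\vee B)-f(A\wedge B)}{2f(A\vee B)-f(A)-f(B)},\
  \frac{h(A\wedge B)-h(A\vee B)}{2h(A\wedge B)-h(A)-h(B)}\right\},
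  \]
  where $0/0=0$ and $c/0=\infty$ for $c>0$.

\item Kosub observed that $\Jf$ can violate the triangle inequality for submodular set functions. We
  can now say by how much. Let $f$ be submodular with curvature at most $\kappa<1$ \cite{conforti},
  so that the marginal gains of any one element differ by a factor of at most $\mu\df1/(1-\kappa)$.
  Then $\Jf$ satisfies the $\rho$-triangle inequality with
  \[\rho=\frac{1+\mu}2=\frac{2-\kappa}{2-2\kappa}.\]
  Indeed, the first remark settles the triples $(A,B,A\cap B)$. For $(A,B,A\cup B)$, let
  $s=f(A\cup B)-f(A)$ and $t=f(A\cup B)-f(B)$, where we may assume $t\le s$. Then
  $f(A)-f(A\cap B)\le\mu t$, so $f(A\cup B)-f(A\cap B)\le s+\mu t\le\rho(s+t)$.
  The constant is attained on a two-element ground set by the values $0,1,1,2-\kappa$.
\end{enumerate}

We turn to $\JD$. From now on, $f$ is a nonnegative, monotone function on the subsets of a finite set
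$X$, and $g\df f-f(\emptyset)$. The function $g$ is {\em subadditive} if $g(A\cup B)\le g(A)+g(B)$
for all $A,B\subseteq X$. By monotonicity, it is enough to check disjoint non-empty sets.
For $\lambda\ge1$, we call $f$ {\em $\lambda$-submodular} \cite{lehmann} if
\[
f(B\cup\{x\})-f(B)\le\lambda\,\bigl(f(A\cup\{x\})-f(A)\bigr)
\qquad\text{whenever } A\subseteq B\subseteq X\setminus\{x\}.
\]
For $\lambda=\infty$, no condition is imposed. If $f$ is submodular, then $f$ is $1$-submodular and
$g$ is subadditive.

A {\em quadruple} $(P,Q,K,Z)$ consists of pairwise disjoint, possibly empty subsets of $X$. For a
given quadruple, we abbreviate
\begin{align*}
U&\df P\cup Q\cup K, & e&\df g(P\cup Q),\\
\tau&\df f(U\cup Z)-f(U), & \sigma&\df g(P\cup Z)+g(Q\cup Z).
\end{align*}
The quadruple {\em of a triple} $(A,B,C)$ is given by
\begin{align*}
P&\df(A\triangle B)\cap(B\triangle C), & K&\df A\cap B,\\
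Q&\df(A\triangle B)\cap(A\triangle C), & Z&\df C\setminus(A\cup B).
\end{align*}
Here $P$ and $Q$ partition $A\triangle B$, so $U=A\cup B$.

\begin{lemma}\label{lem:quad}
Let $\rho\ge1$. For every quadruple, the inequality
\begin{equation}\label{eq:Q}
g(P\cup Q)\cdot f(U\cup Z)\le\rho\cdot f(U)\cdot\bigl(g(P\cup Z)+g(Q\cup Z)\bigr)
\end{equation}
is equivalent to the $\rho$-triangle inequality for $\JD$ at $(K\cup P,K\cup Q,U\cup Z)$. It implies
the $\rho$-triangle inequality at every triple having this quadruple. It holds whenever
$e+\tau\le\rho\sigma$.
\end{lemma}

\begin{proof}
If $f(U)=0$, then $e=0$, and (\ref{eq:Q}) and the triangle inequalities in question have left-hand
side $0$. So let $f(U)>0$. The first claim follows by dividing (\ref{eq:Q}) by $f(U)f(U\cup Z)$.

Let $(A,B,C)$ have the given quadruple. Then $\JD(A,B)=e/f(U)$. From
$Q\cup Z\subseteq A\triangle C$ and $A\cup C\subseteq U\cup Z$ we get
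$\JD(A,C)\ge g(Q\cup Z)/f(U\cup Z)$, where both sides vanish if $f(A\cup C)=0$. In the same way,
$\JD(C,B)\ge g(P\cup Z)/f(U\cup Z)$. Adding these gives the second claim.

Finally, $e\le f(U)$ implies $e\,f(U\cup Z)=e\,f(U)+e\tau\le f(U)(e+\tau)$, which gives the third.
\end{proof}

\begin{theorem}\label{thm:char2}
Let $f$ be a nonnegative, monotone set function on $X$. Then $\JD$ satisfies the triangle inequality
if and only if $g$ is subadditive and (\ref{eq:Q}) holds with $\rho=1$ for all quadruples of
non-empty sets.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:quad}, the triangle inequality is equivalent to (\ref{eq:Q}) with $\rho=1$ for all
quadruples. For $Z=\emptyset$, this inequality is equivalent to $g(P\cup Q)\le g(P)+g(Q)$. It remains
to show that subadditivity also covers the cases in which $P$, $Q$ or $K$ is empty.

If $P=\emptyset$, then $e\le g(Q\cup Z)$ and $\tau\le g(Z)=g(P\cup Z)$, so $e+\tau\le\sigma$. The case
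$Q=\emptyset$ is symmetric. If $K=\emptyset$, then $e=g(U)\le g(U\cup Z)\le\sigma$, and so
\[ e\,f(U\cup Z)\le e\,\bigl(f(\emptyset)+\sigma\bigr)\le\bigl(f(\emptyset)+e\bigr)\,\sigma
=f(U)\,\sigma.\qedhere\]
\end{proof}

Thus subadditivity cannot be given up. The next theorem shows how far diminishing returns can be
relaxed.

\begin{theorem}\label{thm:two}
Let $f$ be a nonnegative, monotone, $\lambda$-submodular set function on $X$, where
$2\le\lambda\le\infty$, and let $g$ be subadditive. Then, for all $A,B,C\subseteq X$,
\[\JD(A,B)\le\Bigl(\frac32-\frac1\lambda\Bigr)\bigl(\JD(A,C)+\JD(C,B)\bigr).\]
In particular, $\JD$ is a pseudometric for $\lambda=2$. For every $\lambda>2$, the triangle
inequality fails for some such $f$. For $\lambda=\infty$, the constant $3/2$ is attained.
\end{theorem}

\begin{proof}
Fix a quadruple. Subadditivity and monotonicity give $\tau\le g(Z)\le\sigma/2$. Adding the elements
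of $Z$ one at a time to $P$ and to $U$ gives $g(P\cup Z)\ge g(P)+\tau/\lambda$, and likewise for $Q$.
Since $g(P)+g(Q)\ge e$, it follows that $\sigma\ge e+2\tau/\lambda$. Hence
\[
e+\tau\le\sigma+\Bigl(1-\frac2\lambda\Bigr)\tau\le\Bigl(\frac32-\frac1\lambda\Bigr)\sigma,
\]
and Lemma~\ref{lem:quad} proves the inequality.

Both examples use $X=\{p,q,k,z\}$ and the quadruple $(\{p\},\{q\},\{k\},\{z\})$.
For $\lambda=\infty$, let
\[ f(S)\df\max\bigl\{|S\cap\{p,q\}|,\ 2|S\cap\{k\}|+|S\cap\{z\}|\bigr\}.\]
This function is monotone and subadditive, and (\ref{eq:Q}) reads $2\cdot3\le\rho\cdot2\cdot(1+1)$.

For $2<\lambda<\infty$, put $c\df\lambda-1>1$ and choose $\omega>\max\{2c,(c+1)/(c-1)\}$. Let
\[ f(S)\df\omega\,|S\cap\{p,q\}|+|S\cap\{k,z\}|+c\cdot b(S),\]
where $b(\{z\})=b(\{p,q,k\})=1$, $b(S)=2$ for all other sets containing $k$, and $b(S)=0$ for the
remaining sets. The marginal gains of $z$ are $1$ and $1+c$. Those of $k$ are $1+c$ and $1+2c$, and
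those of $p$ and $q$ are $\omega-c$ and $\omega$. So $f$ is monotone and $\lambda$-submodular.
For subadditivity, let $S,T$ be disjoint and non-empty. If $k\notin S\cup T$, then $b(S\cup T)=0$.
If, say, $k\in S$, then either $b(S)=2$, or $S=\{p,q,k\}$ and $T=\{z\}$. In all cases,
$b(S\cup T)\le b(S)+b(T)$. However,
\begin{align*}
e\,f(U\cup Z)-f(U)\,\sigma&=2\omega(2\omega+2+2c)-(2\omega+1+c)(2\omega+2)\\
&=2\omega(c-1)-2(c+1)>0,
\end{align*}
so (\ref{eq:Q}) fails for $\rho=1$.
\end{proof}

\noindent
{\em Remarks}:
\begin{enumerate}
\item Theorem~\ref{thm:two} contains \cite[Theorem~4]{kosub}. It also gives a metric for
  $f(A)=|A|+h(A)$, where $h$ is any monotone, subadditive function with $h(\emptyset)=0$ and
  $h(\{x\})\le1$ for all $x$, because all marginal gains of $f$ then lie in $[1,2]$. For instance,
  $h(A)$ may be the chromatic number of the subgraph induced by $A$, or the number of bins needed to
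  pack the items in $A$. These functions are in general not submodular.
  We do not claim that the constant $3/2-1/\lambda$ is optimal for $2<\lambda<\infty$.

\item Theorem~\ref{thm:char2} can also be applied directly. Let $f(A)=\varphi(|A|)$, where
  $\varphi(0)=0$, $\varphi$ is nondecreasing, and $\varphi(j)/j$ is nonincreasing. Then $\JD$ is a
  pseudometric, whether or not $\varphi$ is concave. Indeed, $f$ is subadditive. If $|Z|\ge|P|$, then
  $g(Q\cup Z)\ge e$ and $g(P\cup Z)\ge\tau$, so $e+\tau\le\sigma$; the case $|Z|\ge|Q|$ is symmetric.
  Otherwise, $\sigma\ge e\,(1+2|Z|/|P\cup Q|)$ and $f(U\cup Z)\le f(U)(1+|Z|/|U|)$, which together
  give (\ref{eq:Q}).

\item The proofs of Lemma~\ref{lem:quad} and Theorem~\ref{thm:char2} work unchanged on any ring of
  sets, and hence on the sectionally complemented distributive lattices of \cite[Theorem~3]{badica}.
  The same is true of the inequality in Theorem~\ref{thm:two}, if $\lambda$-submodularity is stated
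  with an arbitrary set disjoint from $B$ in place of $\{x\}$.
\end{enumerate}

The criterion for $\JD$ involves four sets, while that for $\Jf$ involves only two. We finish by
showing that no shorter list of triangle inequalities will do. A {\em test set} for one of the two
distances is a set of triples with the following property: for every nonnegative, monotone $f$, the
triangle inequality at these triples implies the triangle inequality at all triples.

\begin{theorem}\label{thm:tests}
Let $|X|=n\ge2$. The smallest test set for $\Jf$ has exactly $n(n-1)2^{n-2}$ elements. The smallest
test set for $\JD$ has exactly
\[ t(n)\df\tfrac12\bigl(5^n-4\cdot4^n+7\cdot3^n-6\cdot2^n+2\bigr)\]
elements.
\end{theorem}

\begin{proof}
{\em Upper bound for $\Jf$.} A {\em square} consists of the sets $S$, $S\cup\{x\}$, $S\cup\{y\}$,
$S\cup\{x,y\}$, with distinct $x,y\notin S$. For each of the $\binom n2 2^{n-2}$ squares, take the two
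triples $(S\cup\{x\},S\cup\{y\},C)$ with $C=S$ and $C=S\cup\{x,y\}$. By the proof of
Theorem~\ref{thm:char}, they give (\ref{eq:S})--(\ref{eq:Z}) on every square. A function on an
interval of ${\cal P}(X)$ is supermodular if it is so on each square of the interval
(see, e.g., \cite{schrijver}). Applied to $f$, this gives (\ref{eq:S}). Applied to $1/f$ on
$[A\cap B,A\cup B]$, where $f(A\cap B)>0$, it gives (\ref{eq:R}). If $f(A)=f(B)=0$, then $f(T)=0$ for
all $T\subseteq A\cup B$, by induction on $|T|$: use monotonicity for $|T|\le1$, and a square with top
$T$ otherwise. This gives (\ref{eq:Z}).

{\em Lower bound for $\Jf$.} Fix a square. Put $\ell(T)\df n+1$ on the square,
$\ell(T)\df n+1+|T|$ for $T\not\subseteq S\cup\{x,y\}$, and $\ell(T)\df|T|$ otherwise. If
$T\subsetneq T'$ are not both in the square, then $\ell(T)<\ell(T')$. Let
$f(T)\df\theta(T)\cdot100^{\ell(T)}$, where $\theta=1$ outside the square and $\theta$ takes either
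the values $2,4,4,5$ or the values $4,5,5,10$ on the square, in the order listed above. Then $f$ is
monotone. Inside the square, both diagonals have length $3/5$, and the edges have length $1/2$ or
$1/5$. All other pairs of distinct sets have distance at least $9/10$. So the only violated triangle
is the one with sides $3/5,1/5,1/5$. Up to exchanging the first two entries, it is
$(S\cup\{x\},S\cup\{y\},C)$, with $C=S\cup\{x,y\}$ for the first choice of $\theta$ and $C=S$ for the
second. Every test set therefore contains two separate triples for each square.

{\em Upper bound for $\JD$.} By Theorem~\ref{thm:char2} and Lemma~\ref{lem:quad}, one triple suffices
for each quadruple $(P,Q,\emptyset,\emptyset)$ with $P,Q\neq\emptyset$ and for each quadruple of
non-empty sets, both up to exchanging $P$ and $Q$. There are $\frac12(3^n-2\cdot2^n+1)$ of the first
kind and $\frac12(5^n-4\cdot4^n+6\cdot3^n-4\cdot2^n+1)$ of the second. The sum is $t(n)$.

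{\em Lower bound for $\JD$.} Call a quadruple {\em bad} for $f$ if it violates (\ref{eq:Q}) with
$\rho=1$. We construct $t(n)$ functions whose sets of bad quadruples are non-empty and pairwise
disjoint. By Lemma~\ref{lem:quad}, each of them violates the triangle inequality, and no triple
witnesses this for two of them. The lower bound follows.

Each function has $f(\emptyset)=0$ and is defined on non-empty sets by the first line that applies.
It is monotone because the values increase and each condition is inherited by subsets. Since
$e\le f(U)$, a bad quadruple has $e>0$ and $f(U\cup Z)>\sigma$.

For disjoint non-empty $P_0,Q_0$, let
\[
f(S)\df\begin{cases}
2&\text{if $S\subseteq P_0$ or $S\subseteq Q_0$,}\\
3&\text{if $S\not\supseteq P_0\cup Q_0$,}\\
5&\text{otherwise.}
\end{cases}
\]
Then $(P_0,Q_0,\emptyset,\emptyset)$ is bad. Let $(P,Q,K,Z)$ be any bad quadruple. Neither $P\cup Z$
nor $Q\cup Z$ is empty, since otherwise (\ref{eq:Q}) is an equality. So $f(U\cup Z)>\sigma$ forces
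$f(P\cup Z)=f(Q\cup Z)=2$ and $f(U\cup Z)=5$. Suppose that $P\cup Z$ and $Q\cup Z$ both lie in $P_0$.
Then $e=2$, and $10>4f(U)$ gives $f(U)=2$. As $U$ meets $P_0$, we get $U\cup Z\subseteq P_0$, a
contradiction. The same holds for $Q_0$. Thus one of the two sets lies in $P_0$ and the other in
$Q_0$, so $Z=\emptyset$. Badness now means $e>4$, whence $\{P,Q\}=\{P_0,Q_0\}$.

For pairwise disjoint non-empty $P_0,Q_0,K_0,Z_0$, put $U_0\df P_0\cup Q_0\cup K_0$ and
$V_0\df P_0\cup Q_0\cup Z_0$, and let
\[
f(S)\df\begin{cases}
10&\text{if $S\subseteq P_0\cup Z_0$ or $S\subseteq Q_0\cup Z_0$,}\\
12&\text{if $S\subseteq V_0$ and $S\not\supseteq P_0\cup Q_0$,}\\
15&\text{if $S\subseteq V_0$ or $S\subseteq U_0$,}\\
20&\text{if $S\not\supseteq U_0\cup Z_0$,}\\
21&\text{otherwise.}
\end{cases}
\]
Then $(P_0,Q_0,K_0,Z_0)$ is bad, as $15\cdot21>15\cdot20$. The function is subadditive: two sets of
value $10$ have their union in $V_0$, and any other two positive values sum to at least $22$.
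By the proof of Theorem~\ref{thm:char2}, any bad quadruple $(P,Q,K,Z)$ therefore consists of non-empty
sets. Now $f(U\cup Z)>\sigma$ forces $f(P\cup Z)=f(Q\cup Z)=10$ and $f(U\cup Z)=21$. Hence
\[ P\cup Q\cup Z\subseteq V_0,\qquad U\cup Z\supseteq U_0\cup Z_0,\qquad K\supseteq K_0,\]
and so $e\le15\le f(U)$. Badness means $e/f(U)>20/21$, which leaves only $e=f(U)=15$. Thus
$P\cup Q\supseteq P_0\cup Q_0$ and $U\subseteq U_0$. Together with the inclusions above, this gives
$P\cup Q=P_0\cup Q_0$, $K=K_0$ and $Z=Z_0$. Finally, $f(P\cup Z)=f(Q\cup Z)=10$ gives
$\{P,Q\}=\{P_0,Q_0\}$.

In both families, a bad quadruple determines the function. It has $Z=\emptyset$ in the first family
and $Z\ne\emptyset$ in the second. So the $t(n)$ sets of bad quadruples are pairwise disjoint.
\end{proof}

\end{document}
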